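# Convex Measures Do Not Charge Gaussian Null Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

Log-concave measures, and more generally Borell's convex measures, are basic models for random functions. In $\mathbb R^n$, Borell proved that such a measure is either carried by a hyperplane or absolutely continuous. We study this alternative on separable Banach spaces, where absolute continuity is replaced by *regularity*: vanishing on all Gaussian null sets. The difficulty is that a log-concave measure can be singular to each of its translates and to every Gaussian measure. We prove that the alternative nevertheless holds for all convex measures. The proof uses annealed Gaussian smoothing with a random covariance, whose directions come from a simultaneous transport of the measure onto small balls. It shows that every nondegenerate convex measure is a total-variation limit of mixtures of nondegenerate Gaussians. We also show that this approximation property characterizes regular measures. Applications include differentiability of vector-valued Lipschitz maps, a kernel criterion for degenerate smoothing, and uniqueness of monotone transport without moment assumptions.

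## 1 Introduction

Infinite-dimensional spaces carry no Lebesgue measure, so almost-everywhere theorems are commonly stated outside a Gaussian null set [17]. They apply to a given measure when that measure is regular. Regularity is, for example, the usual hypothesis for optimal transport maps on Hilbert and Banach spaces [2, 8, 18].

In finite dimensions, convexity guarantees this hypothesis unless the measure lies on a hyperplane [6]. We settle the corresponding problem in infinite dimensions.

> *Is every convex measure on a separable Banach space either carried by a closed hyperplane or regular?*

The answer is yes. No symmetry, moment, or smoothness assumption is needed.

**The missing directions.** The classical way to verify regularity is to find many directions along which the measure is differentiable [3]. A recent preprint [9] constructs a nondegenerate log-concave measure that is singular to all its nonzero translates. Fixed directions therefore cannot answer the question.

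**Gaussian smoothing with a random covariance.** Our method resembles the annealed smoothing of Choi, Yoon, Kwon and Choi [8]. They regularize a measure by adding nondegenerate Gaussian noise and then let the noise vanish. Their regularity argument integrates over Gaussian components and, as they point out, does not need these components to be equivalent. It thus remains valid when the covariance is random and correlated with the point being perturbed.

**Consistency in total variation.** Annealing with a fixed covariance converges weakly, which does not preserve regularity. We use convexity to choose random noise directions for which the convergence holds in total variation. Regularity then passes to the unsmoothed measure.

The paper makes four contributions.

- A convex measure is regular exactly when it is nondegenerate (Theorem 3.2).
- Nondegenerate convex measures admit smoothing that is consistent in total variation, with a linear rate in the log-concave case (Theorem 4.4).
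- Consistent smoothing of this kind characterizes all regular measures (Theorem 4.5).
- We derive consequences for differentiability, degenerate smoothing, and monotone transport (Section 5).

**Relation to prior work.** Csörnyei [10] proved that Gaussian, cube, and Aronszajn null sets coincide. Theorem 3.2 adds the sets that are null for all nondegenerate convex measures. Krugova [14] showed that, along each direction, a log-concave measure is either Skorohod differentiable or singular to all its nonzero translates.

The closest work is [9], which treats closability and Rademacher's theorem for log-concave measures on Banach spaces. Our comparison rests on its Theorem 4.1 and on the results announced in its title; we have not examined its proofs. We claim no priority for differentiability in the log-concave case. Regularity is strictly stronger than the validity of Rademacher's theorem (Section 3.1), and our results also cover heavy-tailed convex measures. To our knowledge, Theorems 3.2 and 4.4 are new even for log-concave measures on Hilbert space.

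Our coupling estimate adapts McCann's displacement convexity [16], in the form used for generalized geodesics and barycenters [1, 2]. Cavalletti [7] passed related dimension-free estimates to Wiener space. The capacity argument for Theorem 4.5 follows an idea of Mokobodzki; see [13].

## 2 Background

Throughout, $E\ne\{0\}$ is a separable real Banach space and $\mathcal P(E)$ is its set of Borel probability measures. We write $\mu_h(A)=\mu(A-h)$ and $d_{\rm TV}(\mu,\nu)=\sup_A|\mu(A)-\nu(A)|$. A measure is *nondegenerate* if no nonzero $\ell\in E^*$ is almost surely constant.

**Convex measures.** Following Borell [5], $\mu\in\mathcal P(E)$ is *convex* if
$$
\mu((1-t)A+tB)\ge\min\{\mu(A),\mu(B)\}
$$
for all nonempty compact $A,B$ and all $t\in(0,1)$. It is *log-concave* if the right side can be replaced by $\mu(A)^{1-t}\mu(B)^t$. By inner regularity, both classes are preserved by continuous linear maps.

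**Gaussian null sets.** A measure is Gaussian if every $\ell\in E^*$ has a normal or Dirac law, with arbitrary mean. A Borel set is *Gaussian null* if it is null for every nondegenerate Gaussian measure. Closed affine hyperplanes are examples.

## 3 Convex Measures on Banach Spaces

### 3.1 Regularity is stronger than differentiability

**Definition 3.1 (Regular measure [2]).** A measure $\mu\in\mathcal P(E)$ is *regular* if it vanishes on all Gaussian null sets.

Rademacher's theorem holds for every regular measure, but it does not imply regularity. To see this, take $E=\ell^2\oplus\mathbb R$ and $v=(1/n)_{n\ge1}$. Let $\gamma$ be the law of $((\xi_n/n)_{n\ge1},\xi_0)$, with independent standard normal $\xi_n$, and put
$$
\Phi(x,u)=(x+u^2v,u),\qquad \rho=\Phi_\#\gamma .
$$
By [8, Appendix C.1], $\rho$ is concentrated on a Gaussian null set.

On the other hand, if $F:E\to\mathbb R$ is Lipschitz, then $F\circ\Phi$ is locally Lipschitz. It is therefore Gâteaux, and hence Hadamard, differentiable $\gamma$-almost everywhere. Since $\Phi^{-1}$ is smooth, the chain rule shows that $F$ is Gâteaux differentiable $\rho$-almost everywhere.

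### 3.2 Regularity under convexity

Convexity rules out this behavior.

**Theorem 3.2 (Borell's alternative in infinite dimensions).** *A convex probability measure on a separable Banach space is regular if and only if it is nondegenerate. Consequently, a Borel set is Gaussian null if and only if it is null for every nondegenerate convex measure.*

Applied inside the closed affine hull of the support, the theorem says that every convex measure is regular in that hull. The next section explains the method. The proofs are in Appendices B–E, and the results they cite are stated in Appendix A.

## 4 Method: Annealed Smoothing with Random Covariance

**Challenge: no fixed covariance works.** Ordinary Gaussian smoothing can stay at maximal total-variation distance from a log-concave measure.

**Proposition 4.1.** *Let $\mu$ be singular to all its nonzero translates, as is the log-concave measure of [9, Theorem 4.1]. Then $\mu\perp\sigma*\gamma$ for every $\sigma\in\mathcal P(E)$ and every Gaussian $\gamma$ that is not a Dirac mass.*

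### 4.1 Theory: smoothing along transport directions

**Gaussian mixtures.** Let $\Theta$ be the set of pairs $\theta=(m,(v_i)_{i\ge1})$ with $m,v_i\in E$, $\sum_i\|v_i\|<\infty$, and $\operatorname{span}\{v_i\}$ dense in $E$. It is a $G_\delta$ subset of $E\times\ell^1(E)$, hence a Polish space. For independent standard normal $\xi_i$, set
$$
\gamma_\theta=\operatorname{Law}\Big(m+\sum_i\xi_iv_i\Big).
$$
The series converges absolutely almost surely, and $\theta\mapsto\gamma_\theta$ is weakly continuous. Each $\gamma_\theta$ is a nondegenerate Gaussian, because a nonzero $\ell\in E^*$ has variance $\sum_i\ell(v_i)^2>0$.

**Definition 4.2.** A *Gaussian mixture* is a measure $\int_\Theta\gamma_\theta\,P(d\theta)$ with $P\in\mathcal P(\Theta)$.

As in [8, Lemma C.4], a Gaussian mixture is regular because each of its components is. Hence every total-variation limit of Gaussian mixtures is regular.

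**Choosing the directions.** We need random directions along which small moves do not create singular mass. They come from the following coupling.

**Theorem 4.3 (Simultaneous coupling).** *Let $\mu$ be nondegenerate and convex, and let $\nu_i\in\mathcal P(E)$ satisfy $\nu_i\le C_i\mu$ for $i\ge0$. There are random vectors $X_i\sim\nu_i$ on one probability space such that, for every $k$ and all $t_0,\dots,t_k\ge0$ with sum one,*
$$
\operatorname{Law}\Big(\sum_{i=0}^kt_iX_i\Big)\le\Big(\max_{i\le k}C_i\Big)\mu. \tag{1}
$$
*If $\mu$ is log-concave, the constant can be replaced by $\prod_{i\le k}C_i^{t_i}$.*

Let $(B_i)_{i\ge1}$ enumerate the open balls with radii $1,1/2,1/3,\dots$ and centers in a countable dense subset of $\operatorname{supp}\mu$. Apply Theorem 4.3 with
$$
\nu_0=\mu,\quad C_0=1,\qquad \nu_i=\mu(\,\cdot\mid B_i),\quad C_i=1/\mu(B_i),
$$
and define the *transport directions*
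$$
D_i=X_i-X_0,\qquad i\ge1. \tag{2}
$$

**Consistency as the smoothing vanishes.** Moving from $X_0$ by small positive multiples of the $D_i$ produces a convex combination of the $X_i$. Its law is therefore controlled by (1).

**Theorem 4.4 (Total-variation consistency).** *Let $\mu$ be nondegenerate and convex. The directions (2) almost surely have dense span, and the following hold.*

*(i) For every $\varepsilon>0$ there is a Gaussian mixture $\rho_\varepsilon$ with $d_{\rm TV}(\rho_\varepsilon,\mu)\le\varepsilon$.*

*(ii) Suppose that $\mu$ is log-concave. Let $\eta_i$ be independent uniform variables on $[0,1]$, independent of $(X_i)$. There are constants $a_i>0$ such that, for every $\varepsilon\in(0,1]$,*
$$
\kappa_\varepsilon:=\operatorname{Law}\Big(X_0+\varepsilon\sum_ia_i\eta_iD_i\Big)\le e^\varepsilon\mu .
$$
*In particular, $d_{\rm TV}(\kappa_\varepsilon,\mu)\le\varepsilon$.*

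Part (i) implies Theorem 3.2. Part (ii) says that, apart from a remainder of mass $1-e^{-\varepsilon}$, a nondegenerate log-concave measure is exactly a mixture of nondegenerate cube measures.

### 4.2 Smoothing characterizes regularity

Once the covariance may be random, annealed smoothing detects every regular measure.

**Theorem 4.5 (Characterization of regular measures).** *For $\sigma\in\mathcal P(E)$, the following are equivalent.*

*(i) $\sigma$ is regular.*

*(ii) $\sigma$ is absolutely continuous with respect to a Gaussian mixture.*

*(iii) There is a random element $(X,(U_i))$ of $\Theta$, with $X\sim\sigma$ and $\sum_i\|U_i\|\le1$, such that*
$$
d_{\rm TV}\Big(\operatorname{Law}\Big(X+\varepsilon\sum_i\xi_iU_i\Big),\sigma\Big)\longrightarrow0\qquad(\varepsilon\downarrow0).
$$
*Here $(\xi_i)$ is a standard normal sequence independent of $(X,(U_i))$.*

*(iv) $\sigma$ is a total-variation limit of Gaussian mixtures.*

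By Theorem 3.2, all four properties hold whenever $\sigma$ has a density with respect to a nondegenerate convex measure.

## 5 Applications

### 5.1 Differentiability

Theorem 3.2 and Phelps's theorem (A4) give the following at once.

**Corollary 5.1.** *Let $\mu$ be a nondegenerate convex measure on $E$. Every locally Lipschitz map from $E$ into a Banach space with the Radon–Nikodým property is Gâteaux differentiable $\mu$-almost everywhere.*

### 5.2 Degenerate smoothing

Let $H$ be a separable Hilbert space and $Q$ a covariance operator on $H$. Write $\pi_K$ for the orthogonal projection onto $K=\operatorname{Ker}Q$.

Choi et al. show that regularity of $(\pi_K)_\#\sigma$ is necessary for regularity of $\sigma*\mathcal N(0,Q)$, and that it is not sufficient in general. For $K\neq\{0\}$, their converse assumes a Cameron–Martin condition linking $\sigma$ to $Q$. Convexity removes the need for that condition.

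**Corollary 5.2.** *Suppose that $\sigma\in\mathcal P(H)$ is absolutely continuous with respect to a convex measure, possibly degenerate. For every $Q$, the measure $\sigma*\mathcal N(0,Q)$ is regular on $H$ if and only if $(\pi_K)_\#\sigma$ is regular on $K$.*

### 5.3 Monotone transport

González-Sanz, Hallin and Sen [11] extend McCann's existence theorem for monotone maps to Hilbert spaces. They prove uniqueness when the target has bounded support. For regular sources, no restriction on the target is needed.

**Corollary 5.3.** *Let $\sigma\in\mathcal P(H)$ be regular; for instance, let it have a density with respect to a nondegenerate convex measure. For every $\nu\in\mathcal P(H)$, exactly one coupling of $\sigma$ and $\nu$ has cyclically monotone support. This coupling is induced by a map.*

## 6 Conclusion

Borell's alternative holds on every separable Banach space once Lebesgue null sets are replaced by Gaussian null sets. A convex measure may have no admissible translation, but it can always be smoothed along random transport directions at an arbitrarily small cost in total variation.

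**Limitations.** The random covariance is obtained by compactness, and we give no algorithm for sampling it. The linear rate is proved only for log-concave measures and uniform noise. For general convex measures, the argument gives no lower bound on the noise amplitudes.

## Appendix A. Cited Results

The proof of Theorem 3.2 uses only (A1) and (A2).

**(A1) Borell [6].** A nondegenerate convex probability measure on $\mathbb R^n$ has a density $V^{-n}$, with $V:\mathbb R^n\to(0,\infty]$ convex. If it is log-concave, it has a density $e^{-W}$, with $W:\mathbb R^n\to(-\infty,\infty]$ convex.

**(A2) McCann [15; 16, §4].** Let $\lambda$ be Lebesgue measure on $\Omega=(0,1)^n$. For every probability density $g$ on $\mathbb R^n$, there is a convex $\varphi:\Omega\to\mathbb R$ with $(\nabla\varphi)_\#\lambda=g\,dx$ and
$$
g(\nabla\varphi)\det D^2\varphi=1\qquad\lambda\text{-a.e.}
$$
Here $D^2\varphi$ is the Alexandrov Hessian. Moreover, for every convex $\varphi:\Omega\to\mathbb R$ and every Borel $f\ge0$,
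$$
\int_\Omega f(\nabla\varphi)\det D^2\varphi\,d\lambda\le\int_{\mathbb R^n}f\,dx. \tag{3}
$$

**(A3) Gaussian measures [4].** A Gaussian $\gamma$ on $E$ is the law of an almost surely convergent series $m+\sum_i\xi_ie_i$, where $(e_i)$ is an orthonormal basis of its Cameron–Martin space. The $e_i$ are bounded in $E$, and they have dense span if $\gamma$ is nondegenerate. For each Cameron–Martin vector $h$, we have $d_{\rm TV}(\gamma_{th},\gamma)\to0$ as $t\to0$. The last statement also holds for the standard Gaussian product $\Gamma$ on $\mathbb R^{\mathbb N}$ and $h\in\ell^2$.

**(A4) Phelps [17].** A locally Lipschitz map from $E$ into a space with the Radon–Nikodým property is Gâteaux differentiable outside a Gaussian null set.

**(A5) Choquet [12, §30].** Let $c$ be a bounded, nonnegative, monotone function on the subsets of a Polish space. Suppose that it is continuous along increasing sequences, and that $c(K)=\inf\{c(O):O\supset K\text{ open}\}$ for compact $K$. Then $c(A)=\sup\{c(K):K\subset A\text{ compact}\}$ for every analytic set $A$.

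**(A6) Rockafellar [19].** A nonempty cyclically monotone subset of $H\times H$ is contained in the subdifferential of a proper lower semicontinuous convex function.

## Appendix B. Proof of Theorem 4.3

**Step 1: finite dimensions.** Let $E=\mathbb R^n$ and write $\mu=V^{-n}dx$ as in (A1). Choose densities $g_i$ of $\nu_i$ with $g_i\le C_iV^{-n}$ everywhere. Let $\varphi_i$ be given by (A2), and define $X_i=\nabla\varphi_i$ on $(\Omega,\lambda)$. Almost everywhere, $V(X_i)<\infty$ and
$$
(\det D^2\varphi_i)^{1/n}\ge C_i^{-1/n}V(X_i).
$$

Fix the weights $t_i$. Put $C=\max_{i\le k}C_i$, $\varphi=\sum_it_i\varphi_i$, and $T=\nabla\varphi=\sum_it_iX_i$. The function $\det^{1/n}$ is concave on positive semidefinite matrices, and $V$ is convex. Hence, almost everywhere,
$$
(\det D^2\varphi)^{1/n}\ge C^{-1/n}\sum_it_iV(X_i)\ge C^{-1/n}V(T).
$$
For a Borel set $A$, inequality (3) now gives
$$
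\lambda(T\in A)\le C\int_\Omega\mathbf 1_A(T)\,V(T)^{-n}\det D^2\varphi\,d\lambda\le C\mu(A).
$$

If $\mu=e^{-W}dx$ is log-concave, concavity of $\log\det$ gives instead
$$
\log\det D^2\varphi\ge\sum_it_i\big(W(X_i)-\log C_i\big)\ge W(T)-\sum_it_i\log C_i .
$$
The same use of (3) yields the constant $\prod_iC_i^{t_i}$. In both cases, the coupling does not depend on $k$ or on the weights.

**Step 2: infinite dimensions.** Choose a linearly independent sequence $(\ell_j)$ in $E^*$ that separates points. It generates the Borel $\sigma$-algebra of $E$. Put $P_n=(\ell_1,\dots,\ell_n)$.

The measure $(P_n)_\#\mu$ is convex and nondegenerate, and $(P_n)_\#\nu_i\le C_i(P_n)_\#\mu$. Step 1 supplies a coupling $(Y_i)$ of the measures $(P_n)_\#\nu_i$. Given $(Y_i)$, sample the $i$th point from the conditional law of $\nu_i$ on $\{P_n=Y_i\}$, independently over $i$. This defines a probability $\pi_n$ on $E^{\mathbb N_0}$ with marginals $\nu_i$.

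The marginals do not depend on $n$, so $(\pi_n)$ is tight. Let $\pi$ be a subsequential weak limit. It has the same marginals.

Fix the weights, and let $C$ be the corresponding constant from Step 1. For $n\ge j$ and bounded continuous $f:\mathbb R^j\to[0,\infty)$,
$$
\int f\Big(P_j\sum_{i\le k}t_ix_i\Big)\,d\pi_n\le C\int f\circ P_j\,d\mu .
$$
The left integrand is bounded and continuous, so the inequality passes to $\pi$. Thus, under $\pi$, the law of $\sum_it_ix_i$ is at most $C\mu$ on all sets $P_j^{-1}(A)$ with $A$ Borel. These sets form an algebra generating the Borel $\sigma$-algebra. The monotone class theorem extends the inequality to all Borel sets. $\square$

## Appendix C. Proofs of Theorems 4.4 and 3.2

Use the coupling and the directions in (2). With $b_i=1+\sup_{x\in B_i}\|x\|$, we have almost surely
$$
\|D_i\|\le b_i(1+\|X_0\|)\qquad\text{for all }i. \tag{4}
$$

**Lemma C.1 (Dense span).** *Almost surely, $\operatorname{span}\{D_i\}$ is dense in $E$.*

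*Proof.* Fix an outcome for which $X_i\in B_i$ for all $i\ge1$. Every neighborhood of a point of $\operatorname{supp}\mu$ contains some $B_i$. Hence the closure of $\{X_i:i\ge1\}$ contains $\operatorname{supp}\mu$.

If $\ell\in E^*$ annihilates all $D_i$, then $\ell$ equals the constant $\ell(X_0)$ on $\operatorname{supp}\mu$. Nondegeneracy gives $\ell=0$, and the Hahn–Banach theorem finishes the proof. $\square$

**Lemma C.2 (One annealing step).** *Let $Z,D$ be random vectors in $E$, and let $a>0$. Suppose that $\operatorname{Law}(Z+sD)\le C\mu$ for all $s\in[0,a]$. For every $\delta>0$, there is a random variable $\alpha$, independent of $(Z,D)$ and taking finitely many values in $(0,a]$, such that*
$$
d_{\rm TV}\big(\operatorname{Law}(Z+\alpha D),\operatorname{Law}(Z)\big)\le\delta .
$$

*Proof.* Write $\operatorname{Law}(Z+sD)=g_s\mu$, with $0\le g_s\le C$. For bounded continuous $f$, dominated convergence gives $\int fg_s\,d\mu\to\int fg_0\,d\mu$ as $s\to0$. Such functions are dense in $L^2(\mu)$, and $(g_s)$ is bounded there. Hence $g_{a/n}\to g_0$ weakly in $L^2(\mu)$.

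By Mazur's lemma, some finite convex combination $\sum_np_ng_{a/n}$ is within $\delta$ of $g_0$ in $L^2(\mu)$, and therefore in $L^1(\mu)$. Let $\alpha=a/n$ with probability $p_n$. $\square$

**Proof of Theorem 4.4(i).** Let $(\xi_i)$ be a standard normal sequence independent of $(X_i)$. Choose $R_i\ge1$ with $\mathbb P(|\xi_i|>R_i)\le\varepsilon2^{-i-1}$, and put
$$
\tau_i=1+\frac{\xi_i}{R_i}\mathbf 1_{\{|\xi_i|\le R_i\}}\in[0,2],\qquad s_i=\frac{2^{-i-1}}{b_i}.
$$
We construct amplitudes $\alpha_i\in(0,s_i]$, independent of each other and of $((X_j),(\xi_j))$, so that
$$
Z_n=X_0+\sum_{i=1}^n\alpha_i\tau_iD_i
$$
satisfies
$$
d_{\rm TV}\big(\operatorname{Law}(Z_n),\operatorname{Law}(Z_{n-1})\big)\le\varepsilon2^{-n-1}. \tag{5}
$$

Suppose that $\alpha_1,\dots,\alpha_{n-1}$ have been chosen, and let $s\in[0,s_n]$. In $Z_{n-1}+s\tau_nD_n$, the coefficient of $D_i$ lies in $[0,2^{-i}]$. This vector is therefore a convex combination of $X_0,\dots,X_n$, with weights independent of $(X_j)$. Conditioning on the weights and using (1) gives
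$$
\operatorname{Law}(Z_{n-1}+s\tau_nD_n)\le\Big(\max_{i\le n}C_i\Big)\mu .
$$
Lemma C.2 now provides a law for $\alpha_n$ such that (5) holds. The constants may grow with $n$, since each is used in only one step.

By (4), $Z_n$ converges almost surely to a random vector $Z$. By (5), the laws of $Z_n$ converge in total variation, and their limit must be $\operatorname{Law}(Z)$. Since $Z_0\sim\mu$,
$$
d_{\rm TV}(\operatorname{Law}(Z),\mu)\le\varepsilon/2 .
$$

Finally, remove the truncation. Define
$$
m=X_0+\sum_i\alpha_iD_i,\qquad v_i=\frac{\alpha_i}{R_i}D_i,\qquad Y=m+\sum_i\xi_iv_i .
$$
By (4) and Lemma C.1, $(m,(v_i))\in\Theta$ almost surely. This pair is independent of $(\xi_i)$, so $\rho_\varepsilon=\operatorname{Law}(Y)$ is a Gaussian mixture.

We have $Y=Z$ unless $|\xi_i|>R_i$ for some $i$. That event has probability at most $\varepsilon/2$. Thus $d_{\rm TV}(\rho_\varepsilon,\mu)\le\varepsilon$. $\square$

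**Proof of Theorem 4.4(ii).** Take $a_i=2^{-i}/(b_i+\log C_i)$. Then
$$
\sum_ia_i\le1,\qquad \sum_ia_i\log C_i\le1,
$$
and the series defining $\kappa_\varepsilon$ converges by (4).

Condition on $(\eta_i)$ and apply the log-concave bound of Theorem 4.3. Each partial sum has law at most $\exp(\varepsilon\sum_ia_i\log C_i)\,\mu\le e^\varepsilon\mu$. Testing against nonnegative bounded continuous functions passes this bound to the limit. Therefore
$$
\kappa_\varepsilon(A)-\mu(A)\le(1-e^{-\varepsilon})\kappa_\varepsilon(A)\le\varepsilon
$$
for every Borel $A$. Applying this also to complements gives the total-variation bound. $\square$

**Proof of Theorem 3.2.** Let $\mu$ be nondegenerate and convex, and let $N$ be Gaussian null. Theorem 4.4(i) gives $\mu(N)\le\rho_\varepsilon(N)+\varepsilon=\varepsilon$ for every $\varepsilon>0$. Hence $\mu$ is regular.

Conversely, a degenerate measure is carried by a closed hyperplane, which is Gaussian null. The last assertion follows because Gaussian measures are log-concave [5]. $\square$

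## Appendix D. Proofs of Proposition 4.1 and Theorem 4.5

Call a finite measure $\rho$ on $E$ or $\mathbb R^{\mathbb N}$ *continuous along $h$* if $\|\rho_{th}-\rho\|\to0$ as $t\to0$, where $\|\cdot\|$ is the variation norm. The next lemma is standard.

**Lemma D.1.** *If $\rho$ is continuous along $h$, then so is every finite measure $\rho'\ll\rho$.*

*Proof.* For bounded continuous $f$,
$$
\|(f\rho)_{th}-f\rho\|\le\|f\|_\infty\|\rho_{th}-\rho\|+\int|f(x-th)-f(x)|\,\rho(dx)\longrightarrow0 .
$$
Such $f$ are dense in $L^1(\rho)$, and translations preserve the variation norm. $\square$

**Proof of Proposition 4.1.** By (A3), $\gamma$ is continuous along some $h\ne0$. Hence so is $\sigma*\gamma$. By Lemma D.1, so is $\rho'=\mu\wedge(\sigma*\gamma)$.

For $t\ne0$, the measures $\rho'\le\mu$ and $\rho'_{th}\le\mu_{th}$ are mutually singular. Thus $\|\rho'_{th}-\rho'\|=2\rho'(E)$, which forces $\rho'=0$. $\square$

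**Proof of Theorem 4.5.** The implications (iii)$\Rightarrow$(iv)$\Rightarrow$(i) are immediate.

**(ii)$\Rightarrow$(iii).** Write $\sigma=g\int\gamma_\theta\,P(d\theta)$. For $\theta=(m,(v_i))$, put $L_\theta z=m+\sum_iz_iv_i$. This is defined on $\{z:\sum_i|z_i|\|v_i\|<\infty\}$, a linear subspace of full $\Gamma$-measure that contains $\ell^2$.

Set $\Gamma^\theta=(g\circ L_\theta)\Gamma$, and sample $(\theta,z)$ from the probability $P(d\theta)\Gamma^\theta(dz)$. Define
$$
X=L_\theta z,\qquad U_i=c_iv_i,\qquad c_i=\frac{2^{-i}}{1+\|v_i\|}.
$$
Then $X\sim\sigma$, $(X,(U_i))\in\Theta$, and $\sum_i\|U_i\|\le1$.

Almost surely, $h=(c_i\xi_i)_i$ belongs to $\ell^2$, and $X+\varepsilon\sum_i\xi_iU_i=L_\theta(z+\varepsilon h)$. The distance in (iii) is therefore at most
$$
\iint\big\|(\Gamma^\theta)_{\varepsilon h}-\Gamma^\theta\big\|\,\Gamma(d\xi)\,P(d\theta).
$$
The integrand tends to zero almost everywhere by (A3) and Lemma D.1. It is bounded by the integrable function $2\Gamma^\theta(\mathbb R^{\mathbb N})$. Dominated convergence proves (iii).

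**(i)$\Rightarrow$(ii).** First, every nondegenerate Gaussian is a Gaussian mixture. Indeed, in (A3) write $\xi_i=2^{-i}\xi_i'+(1-4^{-i})^{1/2}\xi_i''$ with independent standard normal variables, and condition on $(\xi_i'')$. A Borel set that is null for all $\gamma_\theta$ is therefore Gaussian null.

Gaussian mixtures are closed under countable convex combinations. We can thus choose a mixture $\rho$ that maximizes the mass of the $\rho$-absolutely continuous part of $\sigma$. By maximality, the remaining part $s$ of $\sigma$ is singular to every Gaussian mixture. We show that $s=0$.

For $T\subset\Theta$, define
$$
c(T)=\inf_f\Big\{\int(1-f)\,ds+\sup_{\theta\in T}\int f\,d\gamma_\theta\Big\},
$$
where $f$ ranges over Borel functions $E\to[0,1]$ and $\sup\emptyset=0$. This function is monotone and bounded. We check the other two hypotheses of (A5).

*Increasing sequences.* Let $T_n\uparrow T$ and $L=\lim_nc(T_n)$. Choose $f_n$ whose value for $T_n$ is at most $L+1/n$. By weak compactness in $L^2(s)$ and Mazur's lemma, there are $g_n\in\operatorname{conv}\{f_k:k\ge n\}$ that converge $s$-almost everywhere. For $\theta\in T_n$,
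$$
\int(1-g_n)\,ds+\int g_n\,d\gamma_\theta\le L+1/n .
$$
Dominated convergence and Fatou's lemma, applied with $f=\liminf_n g_n$, give $c(T)\le L$.

*Outer regularity.* By Lusin's theorem, any $f$ can be replaced by an upper semicontinuous $f'$ with $0\le f'\le f$, at an arbitrarily small loss in $\int f\,ds$. The map $\theta\mapsto\int f'\,d\gamma_\theta$ is upper semicontinuous. Its strict sublevel sets provide the required open neighborhoods.

Now let $K\subset\Theta$ be nonempty and compact. The minimax theorem, on the compact convex set $\mathcal P(K)$ and the convex set of continuous $f:E\to[0,1]$, gives
$$
c(K)\le\sup_{P\in\mathcal P(K)}\ \inf_{f\text{ continuous}}\Big\{\int(1-f)\,ds+\iint f\,d\gamma_\theta\,P(d\theta)\Big\}=0 .
$$
The last equality holds because $s$ is singular to each mixture. By (A5), $c(\Theta)=0$.

Choose $f_n$ whose value for $\Theta$ is at most $2^{-n}$, and set $N=\{x:f_n(x)\to1\}$. By summability, $s(E\setminus N)=0$ and $\gamma_\theta(N)=0$ for every $\theta$. Thus $N$ is Gaussian null, and $s(E)\le\sigma(N)=0$. $\square$

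## Appendix E. Proofs of the Applications

**Proof of Corollary 5.2.** Necessity is [8, Theorem 4.1(i)], as recalled in Section 5.2. For sufficiency, let $\sigma\ll\mu$ with $\mu$ convex, and let $M$ be the closed affine hull of $\operatorname{supp}\mu$.

Theorems 3.2 and 4.5, applied in $M$, give $\mu\ll\int\gamma_\theta\,P(d\theta)$, where each $\gamma_\theta$ is a nondegenerate Gaussian on $M$. If $M$ is a point, take the Dirac mass. Hence
$$
\sigma*\mathcal N(0,Q)\ll\int\gamma_\theta*\mathcal N(0,Q)\,P(d\theta).
$$
Under a component on the right, $\langle w,\cdot\rangle$ has variance zero only if $w\in K$ and $w\perp M-M$. A nonzero such $w$ would place $(\pi_K)_\#\sigma$ on a hyperplane of $K$, contrary to its regularity. All components are therefore nondegenerate Gaussians on $H$, and $\sigma*\mathcal N(0,Q)$ is regular. $\square$

**Proof of Corollary 5.3.** *Existence* follows McCann's argument [15]. Approximate $\sigma$ and $\nu$ weakly by empirical measures on $n$ points, and match the points optimally for the quadratic cost. The resulting couplings are tight and have cyclically monotone supports. Every point in the support of a subsequential limit $\pi$ is a limit of points of these supports. Hence $\operatorname{supp}\pi$ is cyclically monotone. By (A6), it is contained in some $\partial\varphi$.

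*The coupling is a map.* We use the truncation of [8, Appendix B.1]. For large $n$,
$$
\varphi_n(x)=\sup_{\|y\|\le n}\{\langle x,y\rangle-\varphi^*(y)\}
$$
is finite, convex, and $n$-Lipschitz. If $y\in\partial\varphi(x)$ and $\|y\|\le n$, then $y\in\partial\varphi_n(x)$.

By (A4) and regularity, all these $\varphi_n$ are Gâteaux differentiable at $\sigma$-almost every $x$. At such a point, $\partial\varphi(x)$ has at most one element. Thus $\pi$ is induced by a map, and it is the only measure on $\partial\varphi$ with first marginal $\sigma$.

*Uniqueness.* Let $\pi'$ be another such coupling, supported in $\partial\psi$. The functions $f=\varphi-\psi$ and $g=\psi^*-\varphi^*$ are finite $\sigma$-almost everywhere and $\nu$-almost everywhere, respectively. The Fenchel–Young inequality and its equality case give
$$
f(x)\le g(y)\quad\pi\text{-a.e.},\qquad f(x)\ge g(y)\quad\pi'\text{-a.e.}
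$$
The potentials need not be integrable, so we pass to bounded functions, in the spirit of [20]. Integrating first against $\pi$ and then against $\pi'$ gives
$$
\int\arctan f\,d\sigma\le\int\arctan g\,d\nu\le\int\arctan f\,d\sigma .
$$
Hence $f(x)=g(y)$ holds $\pi'$-almost everywhere. It follows that
$$
\varphi(x)+\varphi^*(y)=\psi(x)+\psi^*(y)=\langle x,y\rangle\qquad\pi'\text{-a.e.}
$$
So $\pi'$ is concentrated on $\partial\varphi$, and $\pi'=\pi$. $\square$
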